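# Limits of evidence estimation from posterior samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal likelihoods are often computed by recycling a posterior sample, as a cheap alternative to algorithms such as nested sampling. We determine how well this can be done in dimension $d$, for strongly log-concave posteriors with a bounded condition number. Given $T$ independent posterior draws, with the values and gradients of the unnormalised density at these points, the minimax error on the log marginal likelihood is of order $d(\log d/\log T)^3$, until $\log T$ reaches the order $d^{1/3}(\log d)^{2/3}$. Beyond this threshold, reverse importance sampling with a suitably fitted density has a vanishing error. Below it, importance sampling and mixture sampling also fail, however their proposal is learnt from the sample. Nested sampling needs only $O(d^2)$ constrained draws on the same models.

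## 1. Introduction

The evidence of a Bayesian model with prior $\pi$ and likelihood $L$ is

$$Z=\int_{\mathbb R^d}L(\theta)\pi(\theta)\,d\theta .$$

Nested sampling (Skilling, 2006) computes it by simulating from a sequence of constrained priors. A competing approach recycles the posterior sample that the user has produced anyway. It includes the harmonic mean (Newton & Raftery, 1994), reverse importance sampling (Gelfand & Dey, 1994), nearest-neighbour estimators (Heavens et al., 2017) and estimators based on learnt densities (McEwen et al., 2021).

Chopin & Robert (2010) compare the two approaches. They show that the cost of nested sampling is cubic in the dimension in a Gaussian example, find recycling more accurate in a two-dimensional experiment, and ask when nested sampling should be preferred. They do not study how recycling depends on the dimension, which is the subject of this paper.

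The difficulty is that these estimators rely on a density that is learnt from the sample. For a fixed density, the required sample size is roughly the exponential of a Kullback–Leibler divergence (Chatterjee & Diaconis, 2018), but this does not say how small learning can make that divergence. The closest result we know is due to Eldan (2011): for some unspecified $\varepsilon>0$, the volume of a convex body cannot be estimated from $\exp(d^{\varepsilon})$ uniform points. It has no matching upper bound, and it concerns flat densities, whose values and gradients carry no information. For the smooth posteriors studied here, the lower bound of Ge et al. (2020) is nearly linear in $d$ and concerns freely chosen evaluations.

Our main result gives, up to constants, the smallest error that any function of a posterior sample can guarantee for well-conditioned log-concave posteriors. It implies that the sample size needed for any fixed accuracy satisfies

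$$\log T\asymp d^{1/3}(\log d)^{2/3}.$$

The lower bound holds even if the condition number is arbitrarily close to one, gradients are available, and the mode and the Hessian at the mode are known. The upper bound shows that the cost is nevertheless far from exponential.

Finally, we show that the three alternatives examined by Chopin & Robert (2010) all break down below this threshold, while nested sampling needs a polynomial number of draws on the whole class.

## 2. Recycling a posterior sample: A description

### 2.1. Principle

Write $p=\pi L/Z$ for the posterior density, and let $g$ be an instrumental density, typically fitted to a preliminary posterior sample. Reverse importance sampling and importance sampling use

$$\widehat Z_1=\Big\{\frac1T\sum_{i=1}^T\frac{g(\theta_i)}{\pi(\theta_i)L(\theta_i)}\Big\}^{-1}\quad(\theta_i\sim p),\qquad 
\widehat Z_2=\frac1T\sum_{i=1}^T\frac{\pi(\theta_i)L(\theta_i)}{g(\theta_i)}\quad(\theta_i\sim g).$$

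The mixture method of Chopin & Robert (2010, §6.3) is a form of bridge sampling (Meng & Wong, 1996). It targets the density proportional to $\omega\pi L+g$, where $\omega>0$, by alternately drawing the component indicator given $\theta$ and updating $\theta$ within the chosen component. It returns

$$\widehat Z_3=\frac{\sum_i\alpha(\theta_i)\pi(\theta_i)L(\theta_i)}{\sum_i\alpha(\theta_i)g(\theta_i)},\qquad \alpha=\frac1{\omega\pi L+g}.$$

### 2.2. Models and minimax error

Fix $\kappa>1$, let $\pi$ be the $\mathcal N(0,2I_d)$ density, and put $U=-\log(\pi L)$. Let $\mathcal M$ be the class of models such that

$$U(\theta)-|\theta|^2/2\quad\text{and}\quad \kappa|\theta|^2/2-U(\theta)\quad\text{are convex},$$

and such that the posterior mode $\theta^\star$ satisfies $|\theta^\star|\le d^{1/2}$. For smooth $U$, the first condition reads $I_d\preceq\nabla^2U\preceq\kappa I_d$. We denote by $\mathcal P$ the corresponding set of posteriors. The choice of prior matters only in §6.2.

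The observations are

$$\{\theta_i,\ U(\theta_i),\ \nabla U(\theta_i)\}\qquad(i=1,\dots,T),\tag{1}$$

where the $\theta_i$ are independent draws from $p$. An estimator $\widehat Z$ is any function of (1), possibly randomised, with no limit on computation. The minimax error is

$$R(d,T)=\inf\Big\{r>0:\ \text{some }\widehat Z\text{ satisfies }\inf_{\mathcal M}\mathrm{pr}\big(|\log\widehat Z-\log Z|\le r\big)\ge 3/4\Big\}.$$

Throughout, $c$ and $C$ are positive constants that depend at most on $\kappa$ and may change from line to line. We write $\gamma$ for the standard Gaussian density in any dimension, and $\mathrm{KL}(p,g)=\int p\log(p/g)$.

## 3. A minimax theorem for the evidence

Let $\tau_d=d^{1/3}(\log d)^{2/3}$.

**Theorem 1.** *For every $\kappa>1$ there exist $c$, $C$ and $d_0$ such that the following hold for $d\ge d_0$.*

*(i) If $d\le T\le\exp(c\tau_d)$, then*

$$c\,d\Big(\frac{\log d}{\log T}\Big)^3\le R(d,T)\le C\,d\Big(\frac{\log d}{\log T}\Big)^3 .$$

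*(ii) If $T\ge\exp(C\tau_d)$, then $R(d,T)\le d^{-1/3}$.*

*The upper bounds are attained without gradients. The lower bound still holds if the mode is known to be $0$ and $U$ is a known quadratic function in its neighbourhood.*

The proof is in Appendix 5 and rests on the lemmas of §§4 and 5.

If $T$ is any fixed power of $d$, the best guarantee on $Z$ is a factor exponential in $d$. At the end of the range in (i), the error on $\log Z$ is still of order $\log d$. Hence, for every fixed $\eta>0$, the smallest $T$ with $R(d,T)\le\eta$ satisfies $\log T\asymp\tau_d$.

The exponents arise as follows. With $T$ draws, one learns the features of $p$ up to polynomial degree $k\asymp\log T/\log d$. The remaining features contribute at most about $d/k^2$ to the Kullback–Leibler divergence. The variance of the log-weights reveals most of this contribution and leaves an uncertainty of $d/k^3$. Reverse importance sampling removes that uncertainty once $\log T$ exceeds the order $d/k^2$, that is, once $\log T$ is of order $\tau_d$.

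## 4. Estimators that attain the bounds

### 4.1. Fitting the instrumental density

Write $p_t$ for the convolution of $p$ with $\mathcal N(0,tI_d)$. The key fact is that two members of $\mathcal P$ that are very close after heavy smoothing were already close before it.

**Lemma 1.** *Let $p,g\in\mathcal P$ and $(\kappa+2)^2\le k\le d$, and assume that $\mathrm{KL}(p_d,g_d)\le d^{-5k}$. Then the mean $K$ and the variance $S$ of $\log(p/g)$ under $p$ satisfy*

$$K+S\le Cd/k^2,\qquad |K-S/2|\le Cd/k^3 .$$

The proof, in Appendix 1, adapts the monotonicity of Rayleigh quotients along the heat flow (Klartag & Putterman, 2021) to the difference of two score functions. The underlying idea is the logarithmic convexity method of Agmon & Nirenberg (1967). Related results on polynomial approximation and regression appear in Bizeul & Klartag (2025) and in the preprint arXiv:2612.44755; we do not use them.

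Given $n$ posterior draws, let $\widehat p$ be the kernel density estimate with kernel $\mathcal N(0,dI_d)$. Fix a sequence that is dense in $\mathcal P$ for the $L^1$ norm, and let $g$ be its first element such that

$$\|g_d-\widehat p\|_1\le\inf_{q\in\mathcal P}\|q_d-\widehat p\|_1+n^{-1/2}.\tag{2}$$

The next lemma is proved in Appendix 2.

**Lemma 2.** *For $d\ge8$ and every $p\in\mathcal P$, with probability at least $0.95$,*

$$\mathrm{KL}(p_d,g_d)+\mathrm{KL}(g_d,p_d)\le Cdn^{-1/4}.$$

### 4.2. Two estimators

We fit $g$ by (2) on part of the sample. On the other part, we compute $\ell_i=\log\{\pi(\theta_i)L(\theta_i)/g(\theta_i)\}$, with sample mean $\bar\ell$ and sample variance $s_\ell^2$. The upper bound in Theorem 1(i) is attained by the second-order formula of Zwanzig (1954),

$$\log\widehat Z_4=\bar\ell-s_\ell^2/2,\tag{3}$$

as soon as $T$ exceeds a fixed power of $d$. For smaller $T$, a trivial estimator suffices. Part (ii) is attained by $\widehat Z_1$.

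## 5. Two models that a posterior sample cannot distinguish

For the lower bound, we build two random models whose evidences differ but whose observations (1) have almost the same law. The use of two random constructions under which the draws are nearly independent follows Eldan (2011). The new difficulty is to match the joint law of the exact values and gradients while keeping the Hessian bounded.

In both models, the log-density is a quadratic function plus a function of three Gaussian fields, of degrees $k$, $3k$ and $3k$. This reduces the matching to a problem in $\mathbb R^3$, solved in Appendix 3. Let $v=(1,1,0)/2^{1/2}$.

**Lemma 3.** *There exist absolute positive constants $c_0\le0.4$, $C$, $\delta_0$ and $\sigma_0$ with the following property. For $0<\delta\le\delta_0$ and $\sigma\ge\sigma_0$, there are smooth functions $\Psi_0,\Psi_1$ on $\mathbb R^3$ such that, writing*

$$M_j=\int e^{\Psi_j}\gamma,\qquad \nu_j=e^{\Psi_j}\gamma/M_j,\qquad \Gamma_j=(\partial_1\Psi_j)^2+3(\partial_2\Psi_j)^2+3(\partial_3\Psi_j)^2,$$

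*we have:*

*(a) $|\Psi_j(h)-\sigma v\cdot h|\le C\delta\sigma^2$, $|\nabla\Psi_j|\le2\sigma$ and $\|\nabla^2\Psi_j\|\le C\delta$;*

*(b) $|\log M_j-\sigma^2/2+j\delta\sigma^2|\le e^{-c_0\sigma^2}$ and $\nu_j(\Psi_j\le0.9\sigma^2)\le e^{-c_0\sigma^2}$;*

*(c) the laws of $(\Psi_j,\Gamma_j)$ under $\nu_j$, for $j=0,1$, are within $e^{-c_0\sigma^2}$ in total variation.*

Given $k$, let $\mu_j$ be the law of

$$\big[x,\ \Psi_j(h),\ \{k\Gamma_j(h)\}^{1/2}\xi/|x|\big],$$

where $x\sim\mathcal N(0,I_d)$ and $h\sim\nu_j$ are independent and, given both, $\xi$ is standard Gaussian in the hyperplane $x^\perp$. By (c), $\mu_0$ and $\mu_1$ are within $e^{-c_0\sigma^2}$ in total variation. The next lemma, proved in Appendix 4, shows that posterior samples can mimic these laws.

**Lemma 4.** *For each $\varepsilon\in(0,1/20]$ there exists $a\in(0,1]$ such that the following holds for all large $d$. Let $k$ be an integer with $16\le k\le d^{1/3}$, let $\sigma=ad^{1/2}/k$ and $\delta=a/k$, and let $j\in\{0,1\}$. There is a random function $G$ on $\mathbb R^d$ such that:*

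*(a) $G(x)=0$ for $|x|\le d^{1/2}/4$, and $\nabla G$ is $\varepsilon$-Lipschitz;*

*(b) $Z=\int\gamma e^G$ satisfies $E|Z/M_j-1|\le d^{1-k/8}$;*

*(c) if, given $G$, the points $x_1,\dots,x_n$ are independent with density $\gamma e^G/Z$, then the marginal law of $\{x_i,G(x_i),\nabla G(x_i)\}_{i\le n}$ is within $n^2d^{2-k/8}$ of $\mu_j^{\otimes n}$ in total variation.*

The two log-evidences thus differ by about $\delta\sigma^2=a^3d/k^3$. This gap comes from the Gaussian mass of the region that the posterior occupies, which the draws do not reveal.

## 6. Alternative algorithms

### 6.1. Importance and mixture sampling

The estimators $\widehat Z_2$ and $\widehat Z_3$ evaluate the likelihood at draws from $g$, so Theorem 1 does not cover them. They fail because no density learnt from (1) overlaps the posterior. The proof of the following result is in Appendix 6.

**Theorem 2.** *There exist $c$ and $d_0$, depending only on $\kappa$, with the following property. Let $d\ge d_0$ and $d\le T\le\exp(c\tau_d)$. For any rule that builds a density $g$ and a weight $\omega$ from (1), there is a model in $\mathcal M$ for which*

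$$E\int\min(p,g)\le T^{-7}.$$

*For this model, let $\widehat Z_1$, $\widehat Z_2$ and $\widehat Z_3$ be computed from $T$ new points, any Markov chain involved being stationary given $(g,\omega)$. Then each of them satisfies $|\log\widehat Z_i-\log Z|\ge\log T$ with probability at least $1-3T^{-5}$.*

The rule is arbitrary, so it may use kernel estimates, mixtures or normalising flows.

### 6.2. Nested sampling

Exact nested sampling starts from $N$ independent prior draws. At iteration $i$, it records their smallest likelihood $\varphi_i$, and replaces the corresponding point by an independent draw from the prior constrained to $L>\varphi_i$. After $j$ iterations it returns

$$\widehat Z=\sum_{i=1}^j(x_{i-1}-x_i)\varphi_i,\qquad x_i=e^{-i/N}.$$

The following bound is a routine finite-sample form of the scaling in Chopin & Robert (2010, §4.2). We prove it in Appendix 7 so that both approaches are assessed on the same class.

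**Proposition 1.** *Let $0<\eta\le1$ and $h=(d/2)\log(2e\kappa)+\log(6/\eta)$. With $N=\lceil32h/\eta^2\rceil$ and $j=\lceil Nh\rceil$, exact nested sampling satisfies $|\log\widehat Z-\log Z|\le\eta$ with probability at least $3/4$, for every model in $\mathcal M$.*

At fixed accuracy, $O(d^2)$ constrained draws therefore achieve what $\exp(c\tau_d)$ posterior draws cannot. The gap is not an artefact of assuming exact constrained draws. On this class, the annealing algorithm of Ge et al. (2020) needs $O(d^{4/3})$ evaluations, up to logarithmic factors.

## 7. Discussion

A posterior sample does not deliver the evidence at polynomial cost in high dimension, even for the best-behaved non-Gaussian posteriors, and no improvement in density estimation can change this. Conversely, reverse importance sampling reaches the threshold $\tau_d$, up to a constant in the exponent, when its instrumental density is well chosen.

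These are asymptotic, worst-case statements. They are compatible with the good performance of recycling in low dimension or in structured models. The fit (2) is designed to save draws, and we make no claim about its computing time.

Theorem 1 assumes independent draws and first-order information. We have not determined whether Hessians at the sampled points, or the dependence between successive states of a Markov chain, can reduce the error. Methods that simulate from further distributions, such as the reduced runs of Chib (1995), lie outside both lower bounds. It would also be of interest to know whether the threshold persists for arbitrary estimators that are allowed one additional batch of likelihood evaluations.

## Appendix 1

### Proof of Lemma 1

*Step 1: identities along the heat flow.* Assume $p\ne g$, and let $U_t=-\log p_t$, $V_t=-\log g_t$ and $w_t=V_t-U_t$. Let $Y_t=\theta+B_t$, where $\theta\sim p$ and $B$ is an independent Brownian motion. Then

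$$\nabla^2U_t(y)=t^{-1}I_d-t^{-2}\mathrm{cov}(\theta\mid Y_t=y).$$

By the Cramér–Rao and Brascamp–Lieb inequalities, this covariance lies between $(\kappa+1/t)^{-1}I_d$ and $(1+1/t)^{-1}I_d$. The same argument applies to $g$, so

$$\frac{I_d}{1+t}\preceq\nabla^2U_t,\ \nabla^2V_t\preceq\frac{\kappa I_d}{1+\kappa t}.\tag{4}$$

The two scalar bounds differ by at most $b_t=\kappa/(1+t)^2$. Hence $\|\nabla^2w_t\|\le b_t$ in operator norm.

In this appendix, $E$, var and cov refer to $p_t$ at the current time. By (4) and the Brascamp–Lieb inequality,

$$\mathrm{var}f\le(1+t)E|\nabla f|^2.\tag{5}$$

Define

$$K(t)=Ew_t,\quad S(t)=\mathrm{var}\,w_t,\quad I(t)=E|\nabla w_t|^2,\quad D(t)=E\|\nabla^2w_t\|_F^2\le db_t^2,$$

where $\|\cdot\|_F$ is the Frobenius norm. Gaussian convolution is injective, so $I(t)>0$. As $t\to0$, $w_t\to w_0$ locally uniformly, with uniformly quadratic growth. Thus $K(t)\to K$ and $S(t)\to S$ by dominated convergence.

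All derivatives of $U_t$ and $V_t$ grow at most polynomially, locally uniformly in $t>0$ (Klartag & Putterman, 2021, Lemma 2.2). Since $p_t$ has Gaussian tails, this justifies the differentiations and integrations by parts below.

Let $\mathcal L=\Delta-\nabla U_t\cdot\nabla$ and $\Box=\partial_t-\Delta/2+\nabla U_t\cdot\nabla$. The heat equation and the product rule give

$$(Ef)'=E\,\Box f,\qquad \Box(fh)=f\Box h+h\Box f-\nabla f\cdot\nabla h,\qquad \Box\nabla f=\nabla\Box f-\nabla^2U_t\nabla f.$$

Consequently,

$$(E|\nabla f|^2)'=2E(\nabla f\cdot\nabla\Box f)-2E(\nabla f\cdot\nabla^2U_t\nabla f)-E\|\nabla^2f\|_F^2.\tag{6}$$

Put $u=\nabla w_t$ and $W=\nabla^2V_t$. The heat equations for $p_t$ and $g_t$ give $\Box w_t=-|u|^2/2$, and hence $\Box u=-Wu$. Therefore

$$K'=-I/2,\qquad (S-2K)'=-\mathrm{cov}(w_t,|u|^2),\qquad I'=-D-2E(u\cdot Wu).\tag{7}$$

Apply (6) to the components of $u$, and use Bochner's identity

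$$E(\mathcal Lf)^2=E\|\nabla^2f\|_F^2+E(\nabla f\cdot\nabla^2U_t\nabla f).$$

Together with (4), this yields

$$D'\le2E(\mathcal Lu\cdot Wu)-E|\mathcal Lu|^2-D/(1+t).$$

*Step 2: an almost monotone quantity.* Let $F=D/I$ and $r=\mathcal Lu+Fu$. Then $E(r\cdot u)=0$ and $E|r|^2=E|\mathcal Lu|^2-FD$, so

$$IF'=D'-FI'\le-E|r|^2+2E(r\cdot Wu)-D/(1+t).$$

Since $E(r\cdot u)=0$, we may replace $W$ by $W-I_d/(1+t)$, whose norm is at most $b_t$. Completing the square gives $F'\le b_t^2-F/(1+t)$. Thus $\bar F=(1+t)F$ satisfies $\bar F'\le\kappa^2(1+t)^{-3}$. With (4) and (7), we obtain

$$\bar F(s)\le\bar F(t)+\kappa^2\quad(s\ge t),\qquad \bar F\le-(1+t)(\log I)'\le\bar F+2\kappa.\tag{8}$$

*Step 3: decay of $I$.* Let $t_1=d+1$. Since $I$ is nonincreasing and $K\ge0$,

$$I(t_1)\le2K(d)\le2d^{-5k}\le dk^{-3}(1+t_1)^{-2k}.\tag{9}$$

We claim that

$$I(t)\le\kappa^2dk^{-1}(1+t)^{-k}\qquad(0<t\le t_1).\tag{10}$$

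Let $t_0$ be the infimum of the $t\in(0,t_1]$ with $\bar F(t)\le k$, and set $t_0=t_1$ if there are none.

On $(0,t_0)$, we have $I=(1+t)D/\bar F\le\kappa^2d/k$, and $(1+t)^kI(t)$ is nonincreasing by (8). Comparing with times that tend to $0$ proves (10) on this interval.

On $(t_0,t_1]$, (8) gives $-(1+t)(\log I)'\le k+\kappa^2+2\kappa\le2k$. So $(1+t)^{2k}I(t)$ is nondecreasing there, and (10) follows from (9). Continuity covers $t=t_0$.

Integrating $K'=-I/2$ now gives $K\le Cd/k^2$.

*Step 4: the covariance term.* Fix $t\in(0,t_1)$ and let $f=|\nabla w_t|^2$. For $s\in[t,t_1]$, put $f_s(y)=E\{f(Y_t)\mid Y_s=y\}$. The product $f_sp_s$ solves the heat equation, so $\Box f_s=0$.

Conditioning on $Y_s=y$ reweights $p_t$ by a decreasing function of the distance to $y$, so it preserves polynomial growth, uniformly in $s$. Iterating the identity $\nabla f_s=(\nabla f-f\nabla U_t)_s+f_s\nabla U_s$ shows that the derivatives of $f_s$ also grow polynomially. Step 1 therefore applies to $f_s$.

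By (6), $E|\nabla f_s|^2$ is nonincreasing in $s$. It is thus at most $A^2$, where $A=2\kappa I(t)^{1/2}$. Moreover,

$$\frac{d}{ds}\mathrm{cov}(w_s,f_s)=-E(\nabla w_s\cdot\nabla f_s)-\tfrac12\mathrm{cov}(|\nabla w_s|^2,f_s).$$

By (5), the absolute value of the right-hand side is at most

$$\{1+(1+s)b_s\}AI(s)^{1/2}\le(1+\kappa)AI(s)^{1/2}.$$

Integrating, and using (5) at time $t_1$, then (9) and (10), we get

$$|\mathrm{cov}(w_t,f)|\le A\Big\{(1+\kappa)\int_t^{t_1}I(s)^{1/2}ds+(1+t_1)I(t_1)^{1/2}\Big\}\le Cdk^{-2}(1+t)^{1-k}.$$

By (5) and (9), $|S(t_1)-2K(t_1)|\le Cd/k^3$. Integrating the second identity of (7) over $(0,t_1)$ gives $|S-2K|\le Cd/k^3$, which also implies $S\le Cd/k^2$. ∎

## Appendix 2

### Proof of Lemma 2

The function $U(\theta)-|\theta-\theta^\star|^2/2$ is nondecreasing along rays from $\theta^\star$. Hence, for every member of $\mathcal P$,

$$|\theta-\theta^\star|^2\ \text{is stochastically smaller than a }\chi^2(d)\text{ variable}.\tag{11}$$

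Let $q$ be the $\mathcal N(0,dI_d)$ density. By the Cauchy–Schwarz inequality and (11),

$$E\|\widehat p-p_d\|_1^2\le E\int\frac{(\widehat p-p_d)^2}{q}\le\frac1nE\int\frac{q(y-\theta)^2}{q(y)}\,dy=\frac1nEe^{|\theta|^2/d}\le\frac Cn.$$

By (2), $\|g_d-p_d\|_1\le2\|\widehat p-p_d\|_1+n^{-1/2}$. This is at most $Cn^{-1/2}$ with probability at least $0.95$.

In the notation of Appendix 1, $\nabla U_d$ is $d^{-1}$-Lipschitz and has mean zero under $p_d$. Since $E|Y_d|^4\le Cd^4$, it follows that $|\nabla U_d(0)|\le C$. The same holds for $V_d$, so $|w_d(y)-w_d(0)|\le C|y|+|y|^2/d$. The sum of the two divergences equals

$$\int(p_d-g_d)\{w_d-w_d(0)\}\le\|p_d-g_d\|_1^{1/2}\Big[\int(p_d+g_d)\{w_d-w_d(0)\}^2\Big]^{1/2}\le Cdn^{-1/4}.\qquad∎$$

## Appendix 3

### Proof of Lemma 3

Constants in this appendix are absolute, $\delta$ is small and $\sigma$ is large. Near $\sigma v$, the level sets of $\Psi_j$ will be planes. We choose their distances from the origin so as to match the law of $\Psi_j$, and their orientations so as to match that of $\Gamma_j$.

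*Step 1: distances.* Let $\Lambda(u)=-\log\int_u^\infty\gamma$. For $s\in[1/2,3/2]$, define $u_j(s)$ by

$$\Lambda\{\sigma u_j(s)\}=\Lambda(\sigma s)+j\delta\sigma^2.$$

Then $u_0(s)=s$, and differentiating the tail probabilities gives

$$\gamma\{\sigma u_j(s)\}\,u_j'(s)=e^{-j\delta\sigma^2}\gamma(\sigma s).\tag{12}$$

Up to an additive constant, $\Lambda(u)=u^2/2-\log\int_0^\infty e^{-uy-y^2/2}\,dy$. The $i$th derivative of the last term is, up to sign, a cumulant of a positive variable that is stochastically smaller than an exponential variable of rate $u$. It is therefore $O(u^{-i})$.

It follows that the vector field $s\mapsto\sigma/\Lambda'(\sigma s)$ is bounded in $C^3[1/4,2]$, uniformly in large $\sigma$. The map $u_1$ is its flow at time $\delta$, so

$$\|u_j(s)-s\|_{C^3[1/2,3/2]}\le C\delta.$$

*Step 2: orientations.* Define $\alpha_j(s)\in(0,\pi/2)$ by $\sin^2\alpha_j=(u_j')^2-1/2$. Then $\|\alpha_j-\pi/4\|_{C^2}\le C_1\delta$ for an absolute constant $C_1>0$. Put $\lambda=4C_1\delta$, and define $\beta_j$ by

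$$\beta_j(1)=0,\qquad \beta_j'=\{\lambda^2(u_j')^2-(\alpha_j')^2\}^{1/2}/\sin\alpha_j.$$

The quantity under the root is of exact order $\delta^2$, and its derivative is $O(\delta^2)$. Hence $\|\beta_j\|_{C^2}\le C\delta$. The unit vectors

$$v_j=(\cos\alpha_j,\ \sin\alpha_j\cos\beta_j,\ \sin\alpha_j\sin\beta_j)$$

therefore satisfy

$$\|v_j-v\|_{C^2}\le C\delta,\qquad |v_j'|=\lambda u_j',\qquad v_{j1}^2+3v_{j2}^2+3v_{j3}^2=2(u_j')^2.\tag{13}$$

*Step 3: the functions.* For $|z-v|<1/3$, the function $u_j(s)-v_j(s)\cdot z$ equals $s-v\cdot z$ up to an error that is $O(\delta)$ in $C^2$. It has a unique zero $s=f_j(z)$ in $(1/2,3/2)$, and the implicit function theorem gives $\|f_j(z)-v\cdot z\|_{C^2}\le C\delta$.

Fix a smooth function $\chi$, supported in $\{|z-v|<1/3\}$ and equal to one on $\{|z-v|\le1/4\}$. Set

$$\Psi_j(\sigma z)=\sigma^2\big[v\cdot z+\chi(z)\{f_j(z)-v\cdot z\}\big].$$

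Part (a) follows.

*Step 4: the laws.* Let $n_j=v_j'/(\lambda u_j')$ and $b_j=v_j\times n_j$, so that $(v_j,n_j,b_j)$ is an orthonormal frame. Consider the map

$$z=u_j(s)v_j(s)+\xi n_j(s)+\zeta b_j(s),\qquad |s-1|,\ |\xi|,\ |\zeta|<1/10.$$

Its image $Q_j$ lies in $\{|z-v|<1/4\}$. There $f_j(z)=s$, so the map is injective. The image contains $\{|z-v|\le1/20\}$, as is seen by taking $s=f_j(z)$ and projecting $z$ on the frame.

Since $n_j'\cdot v_j=-\lambda u_j'$ and $b_j'\cdot v_j=0$, the Jacobian is $u_j'(1-\lambda\xi)$. Implicit differentiation gives $\nabla f_j=v_j/\{u_j'(1-\lambda\xi)\}$. By (13), at $h=\sigma z$ with $z\in Q_j$,

$$\Psi_j=\sigma^2s,\qquad \Gamma_j=2\sigma^2/(1-\lambda\xi)^2.\tag{14}$$

By (12), the measure $e^{\Psi_j(h)}\gamma(h)\,dh$ on $\sigma Q_j$ becomes

$$e^{\sigma^2/2-j\delta\sigma^2}\,\sigma^3\gamma\{\sigma(s-1)\}\gamma(\sigma\xi)\gamma(\sigma\zeta)(1-\lambda\xi)\,ds\,d\xi\,d\zeta.\tag{15}$$

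In (14) and (15), only the leading constant depends on $j$. Thus the law of $(\Psi_j,\Gamma_j)$ under $\nu_j$, conditional on $\sigma Q_j$, is the same for both values of $j$.

By symmetry in $\xi$, the mass of (15) is $e^{\sigma^2/2-j\delta\sigma^2}\{1-O(e^{-c\sigma^2})\}$. By (a), the mass outside $\sigma Q_j$ is at most

$$e^{\sigma^2/2+C\delta\sigma^2}\int_{|h|>\sigma/20}\gamma(h)\,dh\le e^{\sigma^2/2-j\delta\sigma^2}e^{-c\sigma^2},$$

provided $\delta_0$ is small enough. Parts (b) and (c) follow. ∎

## Appendix 4

### Proof of Lemma 4

Constants in this appendix are absolute. We take $a\le\delta_0$, so that Lemma 3 applies for large $d$.

Write $\bar x=x/|x|$ and $(k_1,k_2,k_3)=(k,3k,3k)$. For $x\neq0$, let $H_i(x)=\langle W_i,\bar x^{\otimes k_i}\rangle$, where the three tensors $W_i$ have independent standard Gaussian entries. Then

$$E\{H_i(x)H_i(y)\}=(\bar x\cdot\bar y)^{k_i},\qquad \nabla H_i(x)=k_i^{1/2}\xi_i(x)/|x|,$$

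where $\xi_i(x)$ is standard Gaussian in $x^\perp$ and independent of $H_i(x)$. Hence

$$J(x)=\{H_i(x)\bar x+\xi_i(x)\}_{i\le3}$$

is standard Gaussian in $\mathbb R^{3d}$. Put $H=(H_1,H_2,H_3)$ and $\widetilde G=\Psi_j\circ H$. We obtain $G$ by modifying $\widetilde G$ on a small set.

*Step 1: a Taylor bound.* Call $x$ *regular* if $|x|\ge d^{1/2}/2$, $|J(x)|\le C_0d^{1/2}$, and

$$|H(y)-H(x)-\nabla H(x)(y-x)|\le C_0kd^{-1/2}|y-x|^2\qquad\text{for all }y\neq0.\tag{16}$$

We show that, for a suitable $C_0$, each fixed $x$ with $|x|\ge d^{1/2}/2$ is regular with probability at least $1-3e^{-d}$.

Fix $i$, let $m=k_i$, and write $\bar y=\rho\bar x+\eta$ with $\eta\in x^\perp$. Expanding the tensor power gives

$$H_i(y)=\sum_{l=0}^m\binom ml^{1/2}\rho^{m-l}P_l(\eta).$$

Here $P_l$ is a homogeneous polynomial of degree $l$ whose value at each unit vector is standard Gaussian, with $P_0=H_i(x)$ and $P_1(\eta)=\xi_i(x)\cdot\eta$.

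For $l\ge1$, Bernstein's inequality on great circles shows that the supremum of $|P_l|$ on the unit sphere is at most twice its maximum on a geodesic $1/(2l)$-net. Such a net can be chosen with at most $(Cl)^d$ points. By a union bound, with probability at least $1-e^{-d}$,

$$|P_l(\eta)|\le C\{d\log(2+l)\}^{1/2}|\eta|^l\qquad\text{for all }l\ge0\text{ and all }\eta.$$

On this event, $|H_i(x)|$ and $|\xi_i(x)|$ are at most $Cd^{1/2}$. Let $r=|\bar y-\bar x|$, so that $|\eta|\le r$ and $1-\rho=r^2/2$. We claim that

$$|H_i(y)-H_i(x)-m^{1/2}\xi_i(x)\cdot\bar y|\le Cd^{1/2}mr^2.\tag{17}$$

If $mr^2\le1$, this follows term by term from $1-\rho^m\le mr^2/2$ and $\binom ml\le m^l/l!$.

If $mr^2>1$, the numbers $B_l=\binom ml\rho^{2(m-l)}|\eta|^{2l}$ form a binomial distribution with mean at most $mr^2$. By the Cauchy–Schwarz inequality,

$$|H_i(y)|\le Cd^{1/2}\Big\{\sum_l(1+l)^2B_l\Big\}^{1/2}\Big\{\sum_l\frac{\log(2+l)}{(1+l)^2}\Big\}^{1/2}\le Cd^{1/2}mr^2.$$

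The other two terms in (17) obey the same bound, which proves the claim.

Finally, $r\le2|y-x|/|x|$ and

$$|\nabla H_i(x)\cdot(y-x)-m^{1/2}\xi_i(x)\cdot\bar y|\le m^{1/2}|\xi_i(x)|\,r\,|y-x|/|x|.$$

Thus (17) implies (16).

*Step 2: extension.* If $x$ is regular, then $\|\nabla H(x)\|\le Ck^{1/2}$. By Lemma 3(a),

$$|\widetilde G(x)|\le Cad,\qquad|\nabla\widetilde G(x)|\le Cad^{1/2}.\tag{18}$$

The remainder $\mathcal R(x,y)=\widetilde G(y)-\widetilde G(x)-\nabla\widetilde G(x)\cdot(y-x)$ also satisfies

$$|\mathcal R(x,y)|\le Ca|y-x|^2\qquad\text{for all }y\ne0.\tag{19}$$

Indeed, if $|y-x|\le(d/k)^{1/2}$, then (16) gives $|H(y)-H(x)|\le Ck^{1/2}|y-x|$. Taylor's formula for $\Psi_j$ then bounds $|\mathcal R|$ by $C(\sigma kd^{-1/2}+\delta k)|y-x|^2$. Otherwise, $|H(y)-H(x)|$ and $|\nabla H(x)(y-x)|$ are both at most $Ckd^{-1/2}|y-x|^2$, and it suffices to use $|\nabla\Psi_j|\le2\sigma$.

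For regular $x$ and $y$, and any $z\neq0$,

$$\mathcal R(x,z)-\mathcal R(x,y)-\mathcal R(y,z)=\{\nabla\widetilde G(y)-\nabla\widetilde G(x)\}\cdot(z-y).$$

Taking the supremum over $z\neq0$ with $|z-y|=|x-y|$ gives

$$|\nabla\widetilde G(y)-\nabla\widetilde G(x)|\le Ca|y-x|.\tag{20}$$

We use the following consequence of the extension theorem of Wells (1973) and Le Gruyer (2009). Suppose that a function $f$ and a vector field $f_1$ on a subset of $\mathbb R^d$ satisfy

$$|f(y)-f(x)-f_1(x)\cdot(y-x)|\le b|y-x|^2,\qquad|f_1(y)-f_1(x)|\le b|y-x|.$$

Then $f$ extends to a function on $\mathbb R^d$ whose gradient extends $f_1$ and is $Cb$-Lipschitz, with $C$ independent of $d$.

Prescribe $(\widetilde G,\nabla\widetilde G)$ at regular points and $(0,0)$ on $\{|x|\le d^{1/2}/4\}$. The two sets are at distance at least $d^{1/2}/4$, so (18)–(20) give the hypotheses with $b=Ca$. For small enough $a$, we obtain $G$ satisfying (a). The admissible extensions form a compact set for each value of the tensors, with a Borel graph, so $G$ can be chosen measurably. By (a), $|G(x)|\le\varepsilon|x|^2/2$.

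*Step 3: the evidence.* Let $F=e^{\widetilde G}/M_j$ and $q=\gamma F$, so that $EF(x)=1$. With $\rho=\bar x\cdot\bar y$,

$$E\{F(x)F(y)\}\le\exp(4\sigma^2|\rho|^k).\tag{21}$$

To see this, let $A$ and $B$ be jointly Gaussian, each standard in $\mathbb R^3$, with cross-covariance $t\,\mathrm{diag}(\rho^{k_i})$. Put $\psi(t)=Ee^{\Psi_j(A)+\Psi_j(B)}$. Gaussian integration by parts gives

$$\psi'(t)=\sum_i\rho^{k_i}E\big\{\partial_i\Psi_j(A)\,\partial_i\Psi_j(B)\,e^{\Psi_j(A)+\Psi_j(B)}\big\}\le4\sigma^2|\rho|^k\psi(t),$$

and (21) follows by integrating over $[0,1]$.

For independent standard Gaussian $x$ and $y$, we have $\mathrm{pr}(|\rho|>t)\le2e^{-dt^2/2}$. Since $4\sigma^2\le d/64$ and $|\rho|^k\le\rho^2$, the Cauchy–Schwarz inequality gives

$$E\{\exp(4\sigma^2|\rho|^k);\ |\rho|>d^{-1/4}\}\le C\exp(-d^{1/2}/4).\tag{22}$$

As $k\log d=o(d^{1/2})$, (21) and (22) imply $\mathrm{var}(\int q)\le d^{1-k/4}$ for large $d$.

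A standard Gaussian point, independent of the fields, is irregular with probability at most $4e^{-d/4}$. Moreover $M_j\ge1$, $\int\gamma e^{2G}\le(1-2\varepsilon)^{-d/2}\le e^{d/10}$ and $EF(x)^2\le e^{d/64}$. By the Cauchy–Schwarz inequality,

$$E\int_{\text{irregular}}(\gamma e^G/M_j+q)\le e^{-d/20}.\tag{23}$$

The two terms of the integrand coincide at regular points. Put $p=\gamma e^G/Z$ and $\epsilon_k=d^{1-k/8}$. Since $\|p-\gamma e^G/M_j\|_1=|1-Z/M_j|$, the variance bound and (23) give

$$E|Z/M_j-1|\le\epsilon_k,\qquad E\|p-q\|_1\le\epsilon_k.$$

This proves (b).

*Step 4: near independence.* The measure $p^{\otimes l}-\min(p,q)^{\otimes l}$ is nonnegative and has mass at most $l\|p-q\|_1$. Hence, for any event $\mathcal A$ determined by the fields and $l$ of the draws,

$$\mathrm{pr}(\mathcal A)\le E\int 1_{\mathcal A}\prod_{i=1}^lq(x_i)\,dx_i+l\epsilon_k.\tag{24}$$

We may assume $n^2\epsilon_k\le1/d$, since (c) is trivial otherwise. Apply (24) with $l=1$ and $l=2$, together with (21)–(23). Except with probability $Cn^2\epsilon_k$, all $n$ draws are regular and

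$$|J(x_i)|\le C_0d^{1/2},\qquad|\bar x_i\cdot\bar x_l|\le d^{-1/4}\quad(i\ne l).\tag{25}$$

At a regular point, the observation is the following function of $x$ and $J(x)$:

$$\Big[x,\ \Psi_j\{H(x)\},\ \sum_{i=1}^3k_i^{1/2}\partial_i\Psi_j\{H(x)\}\,\xi_i(x)/|x|\Big].\tag{26}$$

Fix points that satisfy the second condition of (25). Differentiating the covariance function shows that the cross-covariance of $J(x)$ and $J(y)$ has operator norm at most $Ck|\rho|^{k-2}$. So the covariance matrix $\Sigma$ of $\{J(x_i)\}_{i\le n}$ satisfies

$$\|\Sigma-I_{3nd}\|\le b=nd^{1-k/4}\le1/2.$$

Under the first condition of (25), the logarithm of the ratio of the $\mathcal N(0,\Sigma)$ density to the standard Gaussian density is at most $b(3nd+C_0^2nd)\le Cn^2\epsilon_k$.

Now apply (24), with $l=n$, to the event that (25) holds and the $n$ values of (26) fall in a given set $A$. In the integral, we may replace $\Sigma$ by the identity at the cost of a factor $\exp(Cn^2\epsilon_k)$, and then drop (25). The resulting measure is a product. In each factor, the weight $F$ changes the law of $H(x)$ to $\nu_j$, and leaves the laws of $x$ and of the $\xi_i(x)$ unchanged. Thus (26) has law $\mu_j$, and

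$$\mathrm{pr}(\text{observations}\in A)\le\mu_j^{\otimes n}(A)+Cn^2\epsilon_k.$$

Since $A$ is arbitrary, (c) holds for large $d$. ∎

## Appendix 5

### Proof of Theorem 1

*Upper bound in (i).* Fit $g$ by (2) on $n$ draws, and let $k=\lfloor\log n/(25\log d)\rfloor$. Suppose that $(\kappa+2)^2\le k\le d$ and that $d$ is large. By Lemma 2, with probability at least $0.95$, Lemma 1 applies to both $(p,g)$ and $(g,p)$. We condition on such a fit.

Take $n=\lfloor T/2\rfloor$. The $\ell_i$ have mean $\log Z+K$ and variance $S$. Since $|\nabla\log(p/g)(\theta)|\le2\kappa(|\theta|+d^{1/2})$, (11) bounds their fourth central moment by $Cd^4$. By Chebyshev's inequality, with conditional probability at least $0.9$, the estimator (3) satisfies

$$|\log\widehat Z_4-\log Z|\le|K-S/2|+Cd^2n^{-1/2}\le Cd/k^3\le Cd(\log d/\log T)^3.$$

If instead $k<(\kappa+2)^2$, then $\log T/\log d$ is bounded, and an error of $Cd$ suffices. The estimator $\log\widehat Z=-U(\theta_1)$ achieves it. Indeed, Gaussian comparison gives $|\log Z+U(\theta^\star)|\le Cd$, while $U(\theta_1)-U(\theta^\star)$ is nonnegative with mean at most $\kappa d/2$.

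*Part (ii).* Take $n=\lceil\exp\tau_d\rceil$, so that $d/k^2\asymp\tau_d$, and condition on a fit as above. By Lemma 1, the mean and variance of $\log(g/p)$ under $g$ are at most $C_1\tau_d$, for some constant $C_1$. The set $B=\{\log(g/p)>2C_1\tau_d\}$ therefore has $g(B)\le1/(C_1\tau_d)$.

Compute $\widehat Z_1$ from the other $T-n$ draws, so that $Z/\widehat Z_1$ is an average of values of $g/p$. Splitting this average according to $B$, as in Chatterjee & Diaconis (2018), gives

$$E|Z/\widehat Z_1-1|\le2g(B)+\{e^{2C_1\tau_d}/(T-n)\}^{1/2}.$$

This is $O(1/\tau_d)=o(d^{-1/3})$ once $T-n\ge e^{4C_1\tau_d}$. Markov's inequality gives the result.

*Lower bound in (i).* Apply Lemma 4 with

$$\varepsilon=\min\Big(\frac1{20},\frac{\kappa-1}{\kappa+1}\Big),\qquad k=\Big\lceil\frac{100\log T}{\log d}\Big\rceil.$$

Then $100\le k\le101\log T/\log d$. Recall that $\tau_d^3=d(\log d)^2$. If $\log T\le c\tau_d$, then $k\le d^{1/3}$ for large $d$, and $\sigma^2\ge a^2101^{-2}c^{-3}\log T$. For small enough $c$ and large $d$, we thus have

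$$e^{-c_0\sigma^2}\le T^{-8},\qquad(T+1)^2d^{2-k/8}\le T^{-8}.\tag{27}$$

Define $\pi L$ as the image of the measure $\gamma e^G$ under $x\mapsto\theta=(1-\varepsilon)^{1/2}x$. By Lemma 4(a), this model belongs to $\mathcal M$, its mode is $0$, and $U$ is a fixed quadratic function near $0$. Its evidence is $Z=\int\gamma e^G$, and (1) is equivalent to the observations of Lemma 4(c).

By Lemma 3(c), Lemma 4(c) and (27), the laws of (1) under $j=0$ and $j=1$ are within $2T^{-8}+T^{-7}=o(1)$ in total variation. On the other hand, by Lemmas 3(b) and 4(b),

$$|\log Z-\sigma^2/2+j\delta\sigma^2|\le1$$

with probability $1-o(1)$ under construction $j$. The gap satisfies

$$\delta\sigma^2=a^3d/k^3\ge(a/101)^3\,d(\log d/\log T)^3,$$

and tends to infinity uniformly over the range of $T$.

Suppose that some estimator had error at most $\delta\sigma^2/3$ with probability at least $3/4$ for all these models. Under construction $j$, the event

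$$|\log\widehat Z-\sigma^2/2+j\delta\sigma^2|\le\delta\sigma^2/3+1$$

would have probability at least $3/4-o(1)$. The two events are disjoint for large $d$, which contradicts the total variation bound. Hence $R(d,T)\ge\delta\sigma^2/3$. ∎

## Appendix 6

### Proof of Theorem 2

Use the random model of Appendix 5 with $j=0$. The overlap $O=\int\min(p,g)$ is invariant under rescaling, so we work in the variable $x$. Let $x$ be one further posterior draw. Then

$$E(O)=E\min\Big\{1,\frac{g(x)}{p(x)}\Big\}\le\mathrm{pr}(Z>3e^{\sigma^2/2})+E\min\Big\{1,\ 3e^{\sigma^2/2-G(x)}\frac{g(x)}{\gamma(x)}\Big\}.$$

The first term is at most $T^{-8}$, by Lemmas 3(b) and 4(b).

The second term is the expectation of a function of $T+1$ observations with values in $[0,1]$. By Lemma 4(c) and (27), it may be computed under $\mu_0^{\otimes(T+1)}$, with an error of at most $T^{-8}$. Under that law, $x$ is standard Gaussian and independent of $g$, so $E\{g(x)/\gamma(x)\}=1$. Lemma 3(b) then gives

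$$E(O)\le2T^{-8}+e^{-c_0\sigma^2}+3e^{-0.4\sigma^2}\le T^{-7}.$$

Some realisation of the model therefore satisfies the same bound. Fix this model and condition on $(g,\omega)$.

A draw from $p$ has $g/p>1/T$ with probability at most $\int\min(p,Tg)\le TO$. The same holds with $p$ and $g$ exchanged. By a union bound, each of the inequalities $\widehat Z_1\ge TZ$ and $\widehat Z_2\le Z/T$ fails with probability at most $T^2O$.

For the mixture sampler, put $\Omega=\omega Z$. At stationarity, the indicator changes at a given iteration with probability

$$\frac2{1+\Omega}\int\frac{\Omega pg}{\Omega p+g}\le2O.$$

Hence, except with probability $2TO+T^2O$, all the points come from one component, and either $g/p\le1/T$ at all of them or $p/g\le1/T$ at all of them. In the first case $\widehat Z_3\ge TZ$, and in the second $\widehat Z_3\le Z/T$. Taking expectations completes the proof. ∎

## Appendix 7

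### Proof of Proposition 1

Gaussian comparison gives

$$L(\theta)/Z=p(\theta)/\pi(\theta)\le(2\kappa)^{d/2}\exp(|\theta|^2/4-|\theta-\theta^\star|^2/2)\le(2e\kappa)^{d/2}.$$

Hence $x_j\sup L\le\eta Z/6$.

The likelihood is strictly log-concave, so $L(\theta)$ has a continuous law under the prior. Let $\varphi$ be the inverse of its survival function, extended by zero beyond $1$. Then $\varphi$ is nonincreasing, $Z=\int_0^1\varphi$, and $\varphi_i=\varphi(x_i^\star)$, where the $-\log x_i^\star$ are partial sums of independent exponential variables of rate $N$ (Skilling, 2006).

By Kolmogorov's maximal inequality,

$$\max_{i\le j}|\log x_i^\star-\log x_i|\le\eta/2$$

except with probability $4j/(N\eta)^2\le1/4$. Since $1/N\le\eta/2$, on this event $e^{-\eta}x\le x_i^\star\le e^{\eta/2}x$ for all $x\in[x_i,x_{i-1}]$. Therefore

$$\widehat Z\le\int_0^1\varphi(e^{-\eta}x)\,dx\le e^\eta Z,$$

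and

$$\widehat Z\ge\int_{x_j}^1\varphi(e^{\eta/2}x)\,dx\ge(e^{-\eta/2}-\eta/6)Z\ge e^{-\eta}Z.\qquad∎$$
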